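# What the Area of the Convex Hull Depth Sees: Its Ranking Alone Determines the Law of the Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

The area of the convex hull (ACH) depth of Staerman, Mozharovskyi and Clémençon is used mainly through the order it puts on curves. We ask how much of the underlying distribution this order retains once the depth values are discarded. The answer is exactly the law of the convex hull of the graph. For any fixed degree, two non-degenerate distributions with different hull laws must rank some pair of curves in strictly opposite ways. No moment, support or smoothness assumption is needed. The analogous statement fails for every multivariate depth satisfying the classical axioms. We also give an exact inversion formula, and prove that a family of test curves suffices for identification if and only if its convex hulls are dense. As consequences, Kendall's distance between ACH rankings separates hull laws, and two different degrees give the same ranking only when the hull is deterministic.

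## 1 Introduction

When curves are screened with a statistical depth, the numerical scores matter little. Trimming a sample, flagging its most abnormal members and running a rank test all use only the *ranking* that the scores induce. This is true of the ACH depth of Staerman et al. (2020), which scores a curve by how little it enlarges the convex hull of $J$ random graphs. Its authors choose $J$ from rank-rank plots and measure robustness by Kendall's distance between rankings. It is therefore natural to ask when two distributions, or two degrees, produce the same ACH ranking.

The identification results known to us concern depth *values*. These determine an integrable distribution for the zonoid depth, through the lift zonoid (Koshevoy and Mosler, 1998), but do not determine the distribution for the halfspace depth (Nagy, 2021). For functional data, Wynne and Nagy (2025) proved that suitable $h$-depths characterize laws on Hilbert spaces, by recognizing them as kernel mean embeddings. See also the preprint arXiv:2607.04375 on the spatial depth. Closest to the geometry considered here, Diaye et al. (2019), extending work of Vitale (1987) on random points, showed that the expected convex hulls of i.i.d. copies of a random convex body identify only the one-dimensional marginals of its support function. We know of no identification result for the ACH depth, even from its values.

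Passing from values to ranks usually loses information. A depth on $\mathbb R^d$ satisfying the axioms of Zuo and Serfling (2000) is a nonincreasing function of $\|x\|$ under both $\mathcal N(0,I_d)$ and $\mathcal N(0,4I_d)$, so these two laws never order a pair of points in opposite ways.

The purpose of this paper is to show that the ACH depth suffers no such loss. By construction it depends on a distribution only through the law of the convex hull of the graph, and we prove that its ranking already determines this law. The proof shows that an increasing function linking two ACH depths must be analytic, continues it beyond the range of the depth, and compares the two laws through its slope at infinity.

Section 2 fixes notation. Section 3 states the main results, and Section 4 draws their consequences for the use of the depth. Section 5 concludes. The technical proofs are in the Appendix.

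## 2 Background and Preliminaries

### 2.1 Convex Hulls of Graphs

Let $\mathcal K$ be the space of compact convex subsets of the strip $S=[0,1]\times\mathbb R$ that meet both of its boundary lines, with the Hausdorff metric. Write $\lambda$ for area and $K\vee L=conv(K\cup L)$. For $x\in\mathcal C([0,1])$, the hull $K_x=conv(graph(x))$ belongs to $\mathcal K$ and depends continuously on $x$.

A *direction* is an element $u=(p,\sigma)$ of $\mathbb U=\mathbb R\times\{-1,1\}$, and $h_K(u)=\max_{\xi\in K}\langle u,\xi\rangle$ is the support function. For $r\ge0$, the vertical thickening of $L$ is $L^r=L+\{0\}\times[-r,r]$. *Polygons* are always elements of $\mathcal K$ of positive area. We use the following standard facts (see Schneider, 2014, Chapter 1).

- **(F1)** $K=\{\xi\in S:\langle u,\xi\rangle\le h_K(u)\text{ for all }u\in\mathbb U\}$, and $h_{K\vee L}=\max(h_K,h_L)$. The map $p\mapsto h_K(p,\sigma)$ is convex with slopes in $[0,1]$, so $h_K-h_L$ is $1$-Lipschitz in $p$.
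- **(F2)** $h_K(u)$ and $\lambda(K\vee L)$ are jointly continuous in their arguments. Moreover, $K_k\to K$ if and only if $h_{K_k}\to h_K$ pointwise on $\mathbb U$.
- **(F3)** $h_{L^r}=h_L+r$ and $\lambda(L^r)=\lambda(L)+2r$. If $K\subsetneq L$ and $\lambda(K)>0$, then $\lambda(K)<\lambda(L)$.
- **(F4)** Polygons whose vertices have distinct abscissae are dense in $\mathcal K$. Each is the hull $K_x$ of the linear interpolant $x$ of its vertices.
- **(F5)** A Borel measure on $\mathcal K$ that is finite on the sets $\{K:K\subset L\}$, $L\in\mathcal K$, is determined by its values on them.

The last fact is the usual uniqueness property of containment functionals (Molchanov, 2017). Together with $\emptyset$, these sets form a $\pi$-system, and both $\mathcal K$ and each set $\{K:h_K(u)\le c\}$ are increasing countable unions of them.

### 2.2 The ACH Depth and Its Ranking

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathcal C([0,1])$, and set $H_J=K_{X_1}\vee\dots\vee K_{X_J}$. The ACH depth of degree $J$ and its average version are
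$$D_J(x,P)=\mathbb E\left[\frac{\lambda(H_J)}{\lambda(H_J\vee K_x)}\right],\qquad \bar D_J=\frac1J\sum_{j=1}^JD_j .$$

We call $(P,J)$ *proper* if $\lambda(H_J)>0$ almost surely, which rules out the ratio $0/0$. For $J=1$ this says that $X$ is almost surely not affine. For $J\ge2$ it says only that no affine function is an atom of $P$. For a proper pair, replacing $K_x$ by any $L\in\mathcal K$ defines the unique continuous extension $D_J(L,P)$ of the depth to $\mathcal K$.

The *hull law* of $P$ is the law of $K_X$. By (F5), it is determined by $C_P(L)=\mathbb P(K_X\subset L)$. Note that $\mathbb P(H_J\subset L)=C_P(L)^J$.

**Definition 2.1.** Two real functions $D,D'$ are *concordant* on a set $\mathcal T$ if
$$\big(D(x)-D(y)\big)\big(D'(x)-D'(y)\big)\ge0\qquad\text{for all }x,y\in\mathcal T .$$

This is a weak notion of agreement, since either function may break the ties of the other.

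## 3 Identification from the ACH Ranking

### 3.1 An Inversion Formula

We probe the depth by placing small triangular *bumps* on the edges of a polygon $L$. Let $e_1,\dots,e_n$ be distinct non-vertical edges of $L$, with outer normals $u_i=(p_i,\sigma_i)\in\mathbb U$ and horizontal lengths $w_i$. Choose $m_i$ in the relative interior of $e_i$. For small $s_i\ge 0$, set
$$q_i(s_i)=m_i+(0,\,2\sigma_is_i/w_i),\qquad L(s)=L\vee\{q_1(s_1),\dots,q_n(s_n)\}.$$
The $i$-th bump has area $s_i$. We write $\partial_i$ for the right derivative in $s_i$ at $s_i=0$.

**Proposition 3.1.** *Let $(P,J)$ be proper, and let $e_1,\dots,e_n$ be all the non-vertical edges of $L$. Suppose that almost surely $h_{H_J}(u_i)\ne h_L(u_i)$ for every $i$. Then*
$$\mathbb E\big[\lambda(H_J)\mathbf 1\{H_J\subset L\}\big]=\frac{(-1)^n\lambda(L)^{n+1}}{n!}\;\partial_n\cdots\partial_1\,D_J(L(s),P).$$

For any polygon $L$, the hypothesis holds for $L^r$ for all but countably many $r$. Every element of $\mathcal K$ is a decreasing limit of polygons. By (F5), the formula therefore recovers the law of $H_J$, and then $C_P$, from the depth values.

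### 3.2 Main Result

The next theorem shows that the values are not needed.

**Theorem 3.1.** *Let $(P,J)$ and $(Q,J')$ be proper. The following are equivalent.*

1. *$D_J(\cdot,P)$ and $D_{J'}(\cdot,Q)$ are concordant on $\mathcal C([0,1])$.*
2. *$D_J(\cdot,P)=D_{J'}(\cdot,Q)$.*
3. *$C_P(L)^J=C_Q(L)^{J'}$ for all $L\in\mathcal K$.*

*In particular, for $J=J'$, concordance holds if and only if $P$ and $Q$ have the same hull law. If $(P,1)$ and $(Q,1)$ are proper, this last statement also holds for $\bar D_J$.*

Since the depth is a function of the hull law, nothing more can be identified.

### 3.3 On the Choice of Test Curves

One may want to compare rankings on a restricted family of curves. The families that suffice can be described exactly.

**Theorem 3.2.** *Let $\mathcal T\subset\mathcal C([0,1])$.*

*(a) If $\{K_x:x\in\mathcal T\}$ is dense in $\mathcal K$, then Theorem 3.1 remains true when concordance is required only on $\mathcal T$.*

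*(b) Otherwise, there are laws $P,Q$, each supported by finitely many non-affine piecewise linear curves, whose hull laws are mutually singular and which satisfy*
$$D_J(x,P)=D_J(x,Q)\qquad\text{for all }x\in\mathcal T\text{ and all }J\ge1 .$$

So either the ranks for one degree identify every hull law, or the values for all degrees together fail to do so. Case (b) covers every bounded family. It also covers the piecewise linear curves with at most a given number of knots.

Test curves may also be drawn at random. Let $R$ be a law of full support on $\mathcal C([0,1])$, such as that of Brownian motion with a standard normal starting point. Let $d_R(P,Q)$ be the probability that $D_J(\cdot,P)$ and $D_J(\cdot,Q)$ order two independent draws from $R$ in strictly opposite ways. This is a population version of Kendall's distance.

**Corollary 3.1.** *If $(P,J)$ and $(Q,J)$ are proper, then $d_R(P,Q)=0$ if and only if $P$ and $Q$ have the same hull law.*

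## 4 Consequences and Examples

### 4.1 The Role of the Degree $J$

In the simulations of Staerman et al. (2020), the rankings for $J=2,3,4$ are close to one another. On the whole space, exact agreement occurs only in a trivial case.

**Corollary 4.1.** *Let $(P,J)$ be proper and $J'>J$. Then $D_J(\cdot,P)$ and $D_{J'}(\cdot,P)$ are concordant on $\mathcal C([0,1])$ if and only if $K_X$ is almost surely constant.*

### 4.2 Robustness

By Theorem 3.1, any proper contamination that changes the hull law reverses some comparison. This does not conflict with robustness. Let $(P,J)$ be proper and let $Q=(1-\alpha)P+\alpha\delta_v$, with $v$ non-affine and $\alpha<1$. If $K\supset K_v$, then
$$|\lambda(K\vee K_x)-\lambda(K\vee K_y)|\le2\|x-y\|_\infty,\qquad \lambda(K\vee K_x)\ge\tfrac12\|v-x\|_\infty .$$
The first bound follows from (F3). The second holds because $K\vee K_x$ spans the strip and contains a vertical segment of length $\|v-x\|_\infty$. Conditioning on whether the batch is contaminated gives, for $x\neq v$,
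$$\Big|D_J(x,Q)-D_J(y,Q)-(1-\alpha)^J\big(D_J(x,P)-D_J(y,P)\big)\Big|\le\frac{4\|x-y\|_\infty}{\|v-x\|_\infty}.$$
Thus each fixed strict comparison survives a sufficiently remote outlier.

### 4.3 Why the Ratio Must Be Inside the Expectation

For $a\in\{0.2,0.4\}$ and $b\in\{0.6,0.8\}$, let $x_{a,b}$ linearly interpolate $(0,0),(a,1),(b,-1),(1,0)$. The upper boundary of its hull depends only on $a$, and the lower boundary only on $b$. Let $P$ be uniform on $\{x_{0.2,0.6},x_{0.4,0.8}\}$, and let $Q$ be uniform on the other two curves.

Area is the integral of the upper boundary minus that of the lower boundary. Hence $\mathbb E\lambda(H_J)/\mathbb E\lambda(H_J\vee K_x)$ is the same under $P$ and $Q$ for all $x$ and $J$. This adapts an example on random intervals from Diaye et al. (2019). In contrast, the ACH ranking of any single degree distinguishes $P$ from $Q$.

### 4.4 Recovering the Law of the Curve

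What happens inside the hull is invisible to the depth, but subtracting a known parabola exposes it. Let $P_c$ be the law of $t\mapsto X(t)-ct^2$. The pair $(P_c,J)$ is proper for all but countably many $c$.

**Corollary 4.2.** *Let $P,Q$ be arbitrary laws on $\mathcal C([0,1])$. Suppose that, along some sequence $c\to+\infty$, the pairs $(P_c,J)$ and $(Q_c,J)$ are proper and their depths are concordant on $\mathcal C([0,1])$. Then $P=Q$.*

## 5 Conclusion

The ACH ranking, the ACH depth and the law of the convex hull of the graph carry the same information, and density of the hulls of the test curves is exactly what is needed to extract it. These are population statements, and they give no rate of recovery. We also leave open the case where the data and the test curves are all piecewise linear on one fixed grid, since the laws in Theorem 3.2(b) may use more knots than the test curves.

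---

## Appendix A: Technical Proofs

The two geometric lemmas used below, Lemmas A.4 and A.5, are proved in Section A.5 independently of the rest of the Appendix.

Throughout, $\Pi$ and $\Pi'$ are probability measures on $\mathcal K$ carried by sets of positive area. We put
$$\mu(dK)=\lambda(K)\,\Pi(dK),\qquad F(L)=\int\frac{\mu(dK)}{\lambda(K\vee L)},$$
and define $\nu$ and $G$ from $\Pi'$ in the same way. When $\Pi$ is the law of $H_J$, we have $F=D_J(\cdot,P)$. We also write
$$E(L,u)=\{K\in\mathcal K:h_K(u)<h_L(u)\}.$$

By dominated convergence, $F:\mathcal K\to(0,1]$ is continuous and tends to $0$ as $\lambda(L)\to\infty$. It is nonincreasing under inclusion. Facts (F1) and (F3) give the following properties, which also hold for $G$.

- **(S1)** If $L\subset L'$, $h_L(u)<h_{L'}(u)$ and $\Pi(E(L',u))>0$, then $F(L')<F(L)$.
- **(S2)** $F(L)=1$ if and only if $L\subset K$ for $\Pi$-almost every $K$. Countably many directions suffice to test inclusion, so $F(L)<1$ implies $\Pi(E(L,u))>0$ for some $u$.

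### A.1 Proof of Proposition 3.1

Consider bumps on any distinct non-vertical edges $e_1,\dots,e_n$ of a polygon $L$. By Lemma A.5, there are $\gamma,\bar s>0$ such that, for all $K\in\mathcal K$ and $s\in[0,\bar s]^n$,
$$\lambda(K\vee L(s))=\lambda(K\vee L)+\sum_{i=1}^na_i(K,s_i).\tag{1}$$
Here $a_i(K,\cdot)$ is continuous and convex, and $0\le a_i(K,s_i)\le\gamma s_i$. Its right derivative $\theta_i(K)\in[0,\gamma]$ at $0$ satisfies
$$\theta_i(K)=\begin{cases}1&\text{if }h_K(u_i)<h_L(u_i),\\0&\text{if }h_K(u_i)>h_L(u_i).\end{cases}\tag{2}$$

For $B\subset[n]=\{1,\dots,n\}$, define
$$F_B(s)=(-1)^{|B|}|B|!\int\frac{\prod_{i\in B}\theta_i(K)}{\lambda(K\vee L(s))^{|B|+1}}\,\mu(dK),\tag{3}$$
and define $G_B$ likewise from $\nu$. Thus $F_\emptyset(s)=F(L(s))$. Since $\lambda(K\vee L(s))\ge\max(\lambda(K),\lambda(L))$, dominated convergence and (1) show that each $F_B$ is continuous and that
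$$\partial_jF_B=F_{B\cup\{j\}}\quad\text{on }\{s_j=0\},\qquad j\notin B.\tag{4}$$
In particular, $\partial_n\cdots\partial_1F_\emptyset=F_{[n]}(0)$.

Under the hypotheses of the proposition, (2) gives $\prod_i\theta_i(K)=\mathbf 1\{K\subset L\}$ almost surely, and on this event $K\vee L=L$. Hence
$$F_{[n]}(0)=(-1)^nn!\,\lambda(L)^{-n-1}\mu(K\subset L).\qquad\square$$

### A.2 Proof of Theorem 3.1

It is enough to prove the following statement:
$$F\text{ and }G\text{ concordant on }\mathcal K\quad\Longrightarrow\quad\Pi=\Pi'.\tag{5}$$
Indeed, concordance on curves extends to $\mathcal K$ by continuity and (F4). Applying (5) to the laws of the two batch hulls gives $1\Rightarrow3$. Fact (F5) gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. For $\bar D_J$, take for $\Pi$ the average of the laws of $H_1,\dots,H_J$. Then $\Pi(K\subset L)=J^{-1}\sum_{j\le J}C_P(L)^j$, which is a strictly increasing function of $C_P(L)$.

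Assume from now on that $F$ and $G$ are concordant on $\mathcal K$.

#### A.2.1 Existence of a link function

**Lemma A.1.** *There is a continuous, strictly increasing function $\phi$ on $F(\mathcal K)$ such that $G=\phi\circ F$.*

**Proof.** The space $\mathcal K$ is path connected through Minkowski combinations, so $F(\mathcal K)$ and $G(\mathcal K)$ are intervals. An increasing bijection between intervals is continuous. By symmetry, it therefore suffices to rule out
$$F(L)<F(L'),\qquad G(L)=G(L')=\beta .$$

Suppose this occurs. By concordance, $G=\beta$ on the nonempty open set $\{M:F(L)<F(M)<F(L')\}$. Fix $M$ in this set. Then $G(M^r)=G(M)$ for small $r>0$, so (S1) and (S2) force $\beta=1$.

Let $M_+=M+\{0\}\times[0,b_+]$ and $M_-=M+\{0\}\times[-b_-,0]$, where $b_\pm\in(0,\infty)$ are maximal subject to $G(M_\pm)=1$. Put $N=M_+\vee M_-$. By (S2), $G(N)=1$.

Let $\alpha=\inf\{F(T):G(T)=1\}$, so that $\alpha\le F(L)<1$. For $T\in\{M_+,M_-,N\}$ and $r>0$, maximality gives $G(T^r)<1$, and concordance then gives $F(T^r)\le\alpha$. Letting $r\downarrow0$, we get
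$$F(M_+)=F(M_-)=F(N)=\alpha<1 .$$
By (S2), $\Pi(E(N,u))>0$ for some $u=(p,\sigma)$. If $\sigma=1$ then $h_{M_-}(u)<h_N(u)$, and if $\sigma=-1$ then $h_{M_+}(u)<h_N(u)$. Either case contradicts (S1). $\square$

#### A.2.2 Smoothness of the link function

Put $I=(0,\sup F)\subset F(\mathcal K)$. We need an approximation property.

- **(F6)** Given $L\in\mathcal K$, $u\in\mathbb U$ and $n\ge1$, there are polygons $L_k\to L$, each having $n$ distinct edges whose normals tend to $u$ as $k\to\infty$.

To see this, take $L_k=(1-\varepsilon_k)N_k+\varepsilon_kZ_k$. Here the $N_k$ are polygons converging to $L$, the polygon $Z_k$ has $n$ edge normals within $1/k$ of $u$, and $\varepsilon_k\downarrow0$ fast enough. Edge normals of a summand are edge normals of the Minkowski sum.

Suppose that $\phi\in C^n(I)$, and that $L$ is a polygon with $F(L)\in I$ carrying at least $n$ bumps. Differentiate $G_\emptyset=\phi\circ F_\emptyset$ once in each of $s_1,\dots,s_n$, using (4). This gives Faà di Bruno's formula
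$$G_{[n]}(s)=\sum_\pi\phi^{(|\pi|)}(F_\emptyset(s))\prod_{B\in\pi}F_B(s)\qquad\text{on }\{s_1=\dots=s_n=0\},\tag{6}$$
where $\pi$ runs over the partitions of $[n]$. For $n=0$, it reads $G_\emptyset=\phi\circ F_\emptyset$.

**Lemma A.2.** *$\phi\in C^\infty(I)$.*

**Proof.** Assume $\phi\in C^n(I)$ for some $n\ge0$, and fix $y\in I$. We show that $\phi$ is $C^{n+1}$ near $y$.

Choose $M$ with $y<F(M)<\sup F$. By (S2), choose $u$ with $\Pi(E(M,u))>0$. These conditions are open in $(M,u)$, the last one by Fatou's lemma. By (F6), we may therefore take $M$ to be a polygon with distinct edges $e_0,\dots,e_{n+1}$ such that $\Pi(E(M,u_i))>0$ for all $i$. Put a bump on each of these edges.

Choose $s^*\in(0,\bar s)$ with $F(M(s^*,0,\dots,0))>y$. Thickening only translates the non-vertical edges vertically, so $M^r$ carries the translated bumps with the same $\bar s$. By the intermediate value theorem, some $L=M^r$ satisfies
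$$F(L(s^*,0,\dots,0))=y .$$

For this $L$ we have $F(L)\in I$ and $\Pi(\theta_i=1)>0$ for every $i$. Hence each $F_{\{i\}}$ is strictly negative. By (1) and the convexity of the $a_i$, the function $F_\emptyset$ is strictly decreasing in each variable. In particular, $\eta(s_0)=F_\emptyset(s_0,0,\dots,0)$ is a homeomorphism from $(0,\bar s)$ onto a neighbourhood of $y$.

Now use (6) at $s=(s_0,0,\dots,0,s_{n+1})$. The derivative $\phi^{(n)}$ appears only for the partition into singletons, with the nonzero coefficient $\prod_{i=1}^nF_{\{i\}}(s)$. Solving for it gives
$$\phi^{(n)}(F_\emptyset(s))=\Psi(s_0,s_{n+1}).$$
Here $\Psi$ is a rational expression, with nonvanishing denominator, in $G_{[n]}$, the $F_B$ with $B\subset[n]$, and the $\phi^{(j)}\circ F_\emptyset$ with $j<n$. These $\phi^{(j)}$ are $C^1$. By (4), $\partial_{n+1}\Psi$ exists and is continuous in $s_0$.

Dividing the increments of $\Psi$ and $F_\emptyset$ in the variable $s_{n+1}$, we find that $\phi^{(n)}$ has a left derivative at $\eta(s_0)$, equal to
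$$\frac{\partial_{n+1}\Psi(s_0,0)}{F_{\{n+1\}}(s_0,0,\dots,0)}.$$
This is a continuous function of $\eta(s_0)$. A continuous function with a continuous left derivative on an open interval is $C^1$ there, which completes the induction. $\square$

#### A.2.3 Analyticity of the link function

Call a pair $(L,u)\in\mathcal K\times\mathbb U$ *regular* if
$$\lambda(L)>0,\qquad F(L)\in I,\qquad\Pi(E(L,u))>0,\qquad(\Pi+\Pi')\big(h_K(u)=h_L(u)\big)=0 .$$
For such a pair, with $E=E(L,u)$, define the Stieltjes-type transforms
$$f(z)=\int\frac{\mu(dK)}{\lambda(K\vee L)+z\mathbf 1_E(K)},\qquad g(z)=\int\frac{\nu(dK)}{\lambda(K\vee L)+z\mathbf 1_E(K)}.$$
For complex $z$ with $|z|<\lambda(L)$,
$$\left|\frac{\lambda(K)}{\lambda(K\vee L)+z\mathbf 1_E(K)}\right|\le\frac{\lambda(L)}{\lambda(L)-|z|}.\tag{7}$$
So $f$ and $g$ are holomorphic on this disc. Also $f(0)=F(L)$, and $f'<0$ on $(-\lambda(L),\lambda(L))$.

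**Lemma A.3.** *The function $\phi$ is real analytic on $I$. For every regular pair, $\phi=g\circ f^{-1}$ near $F(L)$.*

**Proof.** Fix a regular pair and $n\ge1$. Take polygons $L_k\to L$ as in (F6), with edge normals $u_{k,i}\to u$ for $i\le n$. After thickening $L_k$ by a suitable $r_k\to0$, we may assume that $h_K(u_{k,i})\ne h_{L_k}(u_{k,i})$ for $(\Pi+\Pi')$-almost every $K$. This is possible because each real random variable $h_K(u_{k,i})$ has only countably many atoms.

By (2), (F2) and regularity, the functions $\theta_i$ attached to $L_k$ are then almost surely $\{0,1\}$-valued, and they converge almost surely to $\mathbf 1_E$. Dominated convergence in (3) gives
$$F_B(0)\to f^{(|B|)}(0),\qquad G_{[n]}(0)\to g^{(n)}(0).$$
Passing to the limit in (6), we obtain $g^{(n)}(0)=(\phi\circ f)^{(n)}(0)$. This holds for every $n$, and for $n=0$ by Lemma A.1. Since $f'(0)\ne0$,
$$\phi\text{ and }g\circ f^{-1}\text{ have the same Taylor series at }F(L).\tag{8}$$

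It remains to bound the derivatives of $\phi$ locally uniformly. Fix $y\in I$. Choose $M$ and $u$ with $\lambda(M)>0$, $y<F(M)<\sup F$ and $\Pi(E(M,u))>0$. Choose $r_1$ with $F(M^{r_1})<y$.

The pair $(M^r,u)$ is regular for all but countably many $r\in[0,r_1]$. By (7), its transforms $f,g$ are bounded by $2$ on the disc $|z|\le\lambda(M)/2$. Moreover,
$$|f'(0)|\ge\int_{E(M,u)}\frac{\mu(dK)}{\lambda(K\vee M^{r_1})^2}>0 .$$
These bounds do not depend on $r$. By Rouché's theorem, there is thus a $\rho>0$, independent of $r$, such that the local inverse $f^{-1}$ is holomorphic on the disc of radius $\rho$ about $F(M^r)$, with values in $|z|<\lambda(M)/2$. Cauchy's estimates and (8) give
$$|\phi^{(n)}(F(M^r))|\le2\,n!\,\rho^{-n}\qquad\text{for all }n .$$
By continuity, this bound on $\phi^{(n)}$ holds on all of $[F(M^{r_1}),F(M)]$, which is a neighbourhood of $y$. So $\phi$ is analytic on $I$, and (8) gives the second assertion. $\square$

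#### A.2.4 The slope at infinity

Let $(L,u)$ be regular. By (F3), for $\mu$-almost every $K$ we have $\lambda(K\vee L)=\lambda(L)$ if and only if $K\subset L$. By regularity, almost every such $K$ lies in $E$. The same is true for $\nu$. Dominated convergence, justified by (7), gives
$$(\lambda(L)+z)f(z)\to\mu(K\subset L),\qquad(\lambda(L)+z)g(z)\to\nu(K\subset L)\tag{9}$$
as $z\downarrow-\lambda(L)$.

Suppose that $\mu(K\subset L)>0$. Then $f$ is a decreasing analytic diffeomorphism from $(-\lambda(L),\lambda(L))$ onto a half-line $(b,\infty)$, with $0\le b<F(L)$. By Lemma A.3 and the identity theorem, $g\circ f^{-1}=\phi$ on the interval $I\cap(b,\infty)$. Hence $\phi$ extends to a real analytic function $\Phi$ on $(0,\infty)$, and (9) yields
$$\lim_{y\to\infty}\frac{\Phi(y)}{y}=\frac{\nu(K\subset L)}{\mu(K\subset L)}.$$
An analytic extension of $\phi$ to $(0,\infty)$ is unique. The left-hand side is therefore a constant $c$ that **does not depend on $(L,u)$**.

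Now let $L\in\mathcal K$ be any set with $\mu(K\subset L)>0$, and fix any $u$. For $r>0$ we have $\Pi(E(L^r,u))>0$, so $F(L^r)<F(L)$ by (S1). Thus $(L^r,u)$ is regular for all but countably many $r>0$. Letting $r\downarrow0$ along such values gives
$$\nu(K\subset L)=c\,\mu(K\subset L).\tag{10}$$

Taking for $L$ a large rectangle shows that $c>0$. So $\mu(K\subset L)>0$ implies $\nu(K\subset L)>0$, and the converse follows by exchanging $F$ and $G$. Hence (10) holds for every $L\in\mathcal K$.

Both sides of (10) are finite, since $\mu(K\subset L)\le\lambda(L)$. By (F5), $\nu=c\mu$. Dividing by $\lambda(K)$ gives $\Pi'=c\,\Pi$, so $c=1$. This proves (5) and the theorem. $\square$

### A.3 Proof of Theorem 3.2

Part (a) follows from the continuity of the depth on $\mathcal K$. For part (b), let $\mathcal O\subset\mathcal K$ be a nonempty open set that contains no $K_x$ with $x\in\mathcal T$.

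**A polygon that no test curve follows closely.** Pick $K_0\in\mathcal O$. After a small Minkowski combination with the disc of diameter $[0,1]\times\{0\}$, we may assume that $h_{K_0}$ is strictly convex in $p$. Let $M_k\to K_0$ be polygons as in (F4). Every open interval of directions contains an edge normal of $M_k$ for all large $k$. Otherwise $h_{M_k}$ would be affine on that interval along a subsequence, and so would $h_{K_0}$.

Consequently, if sets $L_k\in\mathcal K$ satisfy $|h_{L_k}-h_{M_k}|\le1/k$ at all edge normals of $M_k$, then $L_k\to K_0$ by (F1) and (F2). Such sets cannot all lie outside $\mathcal O$. So there is a $k$ for which $M=M_k$, with edge normals $u_1,\dots,u_n$, has the following property:
$$\text{for every }x\in\mathcal T,\quad|h_{K_x}(u_i)-h_M(u_i)|>1/k\quad\text{for some }i.\tag{11}$$

**The two laws.** On each edge $e_i$ of $M$, choose two interior points $m_i^0,m_i^1$. Do this so that these $2n$ points and the vertices of $M$ all have distinct abscissae. Take $\gamma,\bar s$ as in Lemma A.5, valid for all these points, and fix $s\in(0,\bar s]$ with $2\gamma s\le1/k$. Let $q_i^0,q_i^1$ be the apexes of the corresponding bumps of area $s$.

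For $\omega\in\{0,1\}^n$, let $x_\omega$ linearly interpolate the vertices of $M$ and the points $q_i^{\omega_i}$. The hulls $K_{x_\omega}$ are distinct, because $q_i^{\omega_i}$ is the only maximizer of $\langle u_i,\cdot\rangle$ on $K_{x_\omega}$.

We now use the parity device of Bernstein's classical example on pairwise independence. Let $P$ be uniform on the curves $x_\omega$ with $\sum_i\omega_i$ even, and let $Q$ be uniform on those with $\sum_i\omega_i$ odd. Their hull laws are mutually singular.

**Equality of the depths.** For a batch $\omega^1,\dots,\omega^J$ with hull $H_J$, put $Y_i=\{q_i^{\omega^j_i}:j\le J\}$. Lemmas A.4(ii) and A.5(i) give, for any $N\in\mathcal K$,
$$\lambda(N\vee H_J)=\lambda(N\vee M)+\sum_{i=1}^n\big[\lambda(N\vee M\vee Y_i)-\lambda(N\vee M)\big].\tag{12}$$

Fix $x\in\mathcal T$ and an index $i$ as in (11). Flip the $i$-th bit in every member of the batch. This maps $P^{\otimes J}$ to $Q^{\otimes J}$, and it can affect only the $i$-th summand in (12).

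If $Y_i$ has two points, it is unchanged. Otherwise one apex is exchanged for the other. For $N=M$, the summand equals $s$ for both apexes. For $N=K_x$, Lemma A.5(iii) shows that it equals $s$ for both or $0$ for both. The flip therefore preserves $\lambda(H_J)$ and $\lambda(H_J\vee K_x)$, so $D_J(x,P)=D_J(x,Q)$. $\square$

### A.4 Proofs of the Corollaries

**Corollary 3.1.** The set of pairs ranked in strictly opposite ways is open. It is therefore $R\otimes R$-null if and only if it is empty, and Theorem 3.1 applies. $\square$

**Corollary 4.1.** The pair $(P,J')$ is also proper. By Theorem 3.1, concordance means $C_P^J=C_P^{J'}$, that is, $C_P$ takes only the values $0$ and $1$. In that case every event $\{h_{K_X}(u)\le c\}$ has probability $0$ or $1$, being an increasing union of containment events. So each $h_{K_X}(u)$ is almost surely constant, and countably many directions determine $K_X$. The converse is immediate. $\square$

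**Corollary 4.2.** For a curve $x$, let $T_cx(t)$ be $ct^2$ plus the height at $t$ of the upper boundary of the hull of $\tau\mapsto x(\tau)-c\tau^2$. By Theorem 3.1, along the given sequence $T_cX$ has the same finite-dimensional distributions under $P$ and $Q$.

Given $\varepsilon>0$, uniform continuity gives $x(\tau)\le x(t)+\varepsilon+c(\tau-t)^2$ for all $t,\tau$ once $c$ is large. Then $x(\tau)-c\tau^2$ lies below an affine function of $\tau$ whose value at $t$ is $x(t)-ct^2+\varepsilon$. Hence $x\le T_cx\le x+\varepsilon$. So $T_cX\to X$, and $P=Q$. $\square$

### A.5 Geometric Lemmas

Let $W=(p',p'')\times\{\sigma\}$ be a bounded open interval of directions. For $M,M'\in\mathcal K$, say that $M'$ *extends $M$ within $W$* if $M\subset M'$ and $h_{M'}=h_M$ outside $W$.

**Lemma A.4.**

*(i) If $M'$ extends $M$ within $W$, then $M'\setminus M$ is the set of $\xi\in S$ such that $\langle u,\xi\rangle\le h_{M'}(u)$ for all $u\in W$ and $\langle u,\xi\rangle>h_M(u)$ for some $u\in W$.*

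*(ii) If each $M_i$ extends $M$ within $W_i$, and $W_1,\dots,W_n$ are pairwise disjoint, then*
$$\lambda(M_1\vee\dots\vee M_n)-\lambda(M)=\sum_{i=1}^n\big(\lambda(M_i)-\lambda(M)\big).$$

**Proof.** For $\xi\in S$, let $V(\xi)=\{u\in\mathbb U:\langle u,\xi\rangle>h_M(u)\}$. This set is nonempty exactly when $\xi\notin M$. Only one sign $\sigma$ can occur in it, because $M$ contains a point with the same abscissa as $\xi$. Since $h_M$ is convex in $p$, the set $V(\xi)$ is connected.

(i) If $\xi\in M'\setminus M$, then $\emptyset\ne V(\xi)\subset W$, and the two conditions follow. Conversely, if they hold, then $V(\xi)$ meets $W$ and, by continuity, misses its endpoints. So $V(\xi)\subset W$, and $\xi\in M'\setminus M$ by (F1).

(ii) Let $M^*=M_1\vee\dots\vee M_n$. If $\xi\in M^*\setminus M$, then $V(\xi)\subset\bigcup_iW_i$, so $V(\xi)$ lies in a single $W_i$. There $h_{M^*}=h_{M_i}$, and hence $\xi\in M_i$ by (i). Conversely, $\xi\in M_i\setminus M$ forces $V(\xi)\subset W_i$. Thus the sets $M_i\setminus M$ partition $M^*\setminus M$. $\square$

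For the last lemma, use the notation of Section 3.1. Let $d_i\in(0,1/2]$ be the smaller horizontal distance from $m_i$ to an endpoint of $e_i$. Fix $\gamma\ge\max_i2/(w_id_i)$. Choose $\bar s>0$ such that $2\gamma\bar s<|p-p'|$ whenever $(p,\sigma)$ and $(p',\sigma)$ are distinct edge normals of $L$. For a real number $s\in[0,\bar s]$, put
$$W_i(s)=(p_i-\gamma s,\,p_i+\gamma s)\times\{\sigma_i\},\qquad a_i(K,s)=\lambda(K\vee L\vee\{q_i(s)\})-\lambda(K\vee L).$$

**Lemma A.5.** *For all $K\in\mathcal K$ and $0<s\le\bar s$, the following hold.*

*(i) $K\vee L\vee\{q_i(s)\}$ extends $K\vee L$ within $W_i(s)$. Consequently, (1) holds.*

*(ii) $a_i(K,\cdot)$ is continuous and convex, and $0\le a_i(K,s)\le\gamma s$.*

*(iii) If $h_K(u_i)\le h_L(u_i)-2\gamma s$, then $a_i(K,s)=s$. If $h_K(u_i)\ge h_L(u_i)+2\gamma s$, then $a_i(K,s)=0$.*

**Proof.** (i) For $u=(p,\sigma_i)$, evaluating at the endpoints of $e_i$ gives $h_L(u)\ge\langle u,m_i\rangle+d_i|p-p_i|$. Since $2s/w_i\le d_i\gamma s$, we obtain
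$$\langle u,q_i(s)\rangle\le h_L(u)+d_i\big(\gamma s-|p-p_i|\big).\tag{13}$$
For $u=(p,-\sigma_i)$, we have $\langle u,q_i(s)\rangle\le\langle u,m_i\rangle\le h_L(u)$. This proves the first claim. The intervals $W_i(\bar s)$ are pairwise disjoint, so Lemma A.4(ii) gives (1).

(ii) Put $M=K\vee L$. Then $M\vee\{q_i(s)\}\subset M^{\gamma s/2}$, and (F3) gives the bound. Continuity is (F2). Convexity is a special case of a theorem of Rogers and Shephard (1958), and can be seen directly. When $M$ is a polygon, $\lambda(M\vee\{q\})-\lambda(M)$ is a sum, over its edges, of positive parts of affine functions of $q$. The general case follows by approximation.

(iii) In the first case, (F1) gives $h_K\le h_L$ on $W_i(s)$. By Lemma A.4(i), adding $q_i(s)$ to $K\vee L$ then adds the same set as adding it to $L$. Since $W_i(s)$ contains no other edge normal of $L$, the point $q_i(s)$ lies beyond the edge $e_i$ only. The added set is therefore a triangle of area $s$.

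In the second case, (F1) and (13) give $h_K(u)\ge h_L(u)+\gamma s\ge\langle u,q_i(s)\rangle$ on $W_i(s)$. Together with (i), this shows that $q_i(s)\in K\vee L$. $\square$
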